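# What COCA Computes in High Dimension: Collapse to the Identity and Nonlinear Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

COCA is the convex relaxation of Tyler's estimator that Soloveychik and Wiesel proposed for elliptical models with convex structure. Unlike Tyler's estimator, it is defined when the number of samples $n$ is smaller than the dimension $p$. We ask what it returns when $n$ and $p$ are comparable, using the spectral norm as in the original experiments. For Toeplitz, banded and other thin structures, we prove that COCA ignores the data when $n$ is below the effective rank $(\operatorname{Tr}\Sigma^{1/2})^2/\operatorname{Tr}\Sigma$ of the true shape matrix $\Sigma$ by any fixed factor. With high probability its only solution is exactly the identity. We find the sharp threshold for Toeplitz and fixed-bandwidth models. Above the threshold, Toeplitz COCA converges to an explicit nonlinear shrinkage of the true spectral density. This determines its limiting error, which is positive unless the process is white. The limit is unchanged if the constraints inherited from Tyler's equation are deleted.

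## 1. Introduction

Covariance estimation in signal processing often has to cope with heavy tails and a shortage of samples at the same time. Tyler's estimator [3] handles the first difficulty. Prior structure, such as stationarity or bandedness, is the usual remedy for the second. The two are hard to combine because Tyler's likelihood is not convex.

Soloveychik and Wiesel [1, 2] combined them in a semidefinite program called COCA. They showed that it reproduces Tyler's estimator in the absence of structure, and that it is consistent for fixed $p$. They also listed its existence for $n<p$ among its main benefits. Their theorems do not describe the estimate in that regime.

A separate literature studies robust estimators when $n$ and $p$ grow together [5, 6, 7]. It starts from the fixed point equations that define those estimators. COCA replaces Tyler's equations by inequalities and minimizes a nonsmooth objective, so this approach does not apply directly.

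Here we determine what COCA does in high dimension. First, below an explicit sample size it returns the identity matrix exactly. For a stationary process with unit variance and spectral density $f$, this happens up to the sharp threshold
$$
n=p\left(\frac1{2\pi}\int_{-\pi}^{\pi}\sqrt{f(\theta)}\,d\theta\right)^2 .
$$
Second, above this threshold COCA estimates $\varphi\circ f$ in place of $f$, where $\varphi$ is an algebraic function determined by four scalar equations. Both results come from one construction, which produces a dual certificate with a prescribed mean as the imaginary part of a resolvent.

Section 2 states the problem, and Section 3 reviews earlier work and the tools we quote. Section 4 proves the two theorems, and Section 5 evaluates them in examples. Three technical lemmas are proved in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{Tr}AB$. The real positive semidefinite cone is $\mathcal P(p)$. Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. A sequence of symmetric matrices is *regular* if its eigenvalues stay in a fixed compact subset of $(0,\infty)$. The letter $c$ denotes positive constants independent of $p$, and $\mathrm j$ is the imaginary unit.

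## 2. Problem Formulation

Let $x_1,\dots,x_n\in\mathbb R^p$ be independent samples from a centered elliptical distribution with no atom at zero. Its shape matrix $\Sigma$ is regular and satisfies $\operatorname{Tr}\Sigma=p$. The structure is a closed convex set $\mathcal S\subset\mathcal P(p)$ containing $\Sigma$ and $I$. With the trace normalized to $p$ instead of one, COCA is
$$
\begin{aligned}
\min_{C,\,d_i}\quad&\Big\|C-\frac1n\sum_{i=1}^n d_ix_ix_i^T\Big\|\\
\text{subject to}\quad&C\in\mathcal S,\quad \operatorname{Tr}C=p,\quad d_i\ge0,\quad d_ix_ix_i^T\preceq pC .
\end{aligned}\tag{1}
$$
We call the last $n$ inequalities the *Tyler constraints*.

Rescaling $x_i$ only rescales $d_i$. We may therefore assume that $x_i=\Sigma^{1/2}\xi_i$, where $\Xi=[\xi_1\cdots\xi_n]$ has independent standard Gaussian entries. Put
$$
S=\frac1n\sum_i x_ix_i^T,\qquad K=\{x_1,\dots,x_n\}^\perp=\Sigma^{-1/2}\ker\Xi^T,
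$$
and let $\Pi$ be the orthogonal projector onto $\ker\Xi^T$.

Let $\mathcal L$ be the linear span of $\mathcal S$, with orthonormal basis $B_1,B_2,\dots$. We call the structure *thin* if
$$
w(\mathcal L):=\mathbb E\Big\|\sum_k g_kB_k\Big\|=o(\sqrt p),
$$
where the $g_k$ are independent standard Gaussians. The space of all symmetric matrices has $w\asymp\sqrt p$. In general $w(\mathcal L)^2\le2\log(2p)\,\|\sum_kB_k^2\|$ by [12, Theorem 4.1.1], so both structures tested in [1] are thin.

- **Toeplitz.** The basis matrix of lag $k$ has squared norm at most $2/(p-k)$. Hence $w=O(\log p)$.
- **Banded.** For bandwidth $\ell$ we have $\sum_kB_k^2\preceq(\ell+1)I$. The structure is thin whenever $\ell=o(p/\log p)$.

For a continuous even function $g$ on the circle, $\int g$ denotes its mean and $T(g)$ the $p\times p$ Toeplitz matrix of its Fourier coefficients. The *Toeplitz model* has $\Sigma=T(f)$, for a fixed positive even Lipschitz function $f$ with $\int f=1$. In this model $\mathcal S$ consists of all positive semidefinite Toeplitz matrices.

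The problem is to describe the minimizers $\hat C$ of (1) when $n=O(p)$.

## 3. Existing Results

### 3.1 Robust covariance estimators

The guarantees for COCA in [1, 2] concern either the unstructured case with enough samples, or $n\to\infty$ with $p$ fixed. Sun, Babu and Palomar [4] give an alternative iterative method for the same structures. High-dimensional descriptions are known for Tyler's estimator [5] and for its shrinkage [6] and thresholded [7] versions. We know of no published description of this kind for (1).

### 3.2 Ellipsoid fitting

We will see that COCA collapses when no nonzero traceless matrix in $\mathcal L$ is negative semidefinite on $K$. For diagonal $\mathcal L$, this is essentially the dual criterion of Saunderson, Chandrasekaran, Parrilo and Willsky [8, Lemma 3.2] for ellipsoid fitting and minimum trace factor analysis. That is the closest earlier geometric question. The associated threshold conjecture was recently settled [9, 10, 11]. In our notation it concerns diagonal $\mathcal L$ and $\Sigma=I$, with a transition at $p-n\asymp\sqrt p$. We treat general $\mathcal L$ and $\Sigma$, where anisotropy moves the transition to a fixed fraction of $p$.

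### 3.3 Quoted tools

Gordon's comparison inequalities [13] give, for a compact set $\mathcal A\subset\mathbb R^p$ of radius $r$, a standard Gaussian vector $g$ and either sign,
$$
\mathbb E\sup_{y\in\mathcal A}\pm\big(\|\Xi^Ty\|-\sqrt n\|y\|\big)\le\mathbb E\sup_{y\in\mathcal A}g^Ty+2r .
$$
The supremum on the left is $r$-Lipschitz in $\Xi$. Let $n\asymp p$, let $R\succeq cI$ be deterministic, and take $\mathcal A=\{\Sigma^{1/2}v:v^TRv\le1\}$. Gaussian concentration then gives, simultaneously for all $v$,
$$
\Big|\sqrt{v^TSv}-\sqrt{v^T\Sigma v}\Big|\le\Big(\sqrt{\operatorname{Tr}(\Sigma R^{-1})/n}+o_P(1)\Big)\sqrt{v^TRv}.\tag{2}
$$

We also use the *Szegő calculus* [14]. For continuous symbols, $\|T(g)T(h)-T(gh)\|_F=o(\sqrt p)$. By polynomial approximation, products, inverses and square roots of regular matrices built from Toeplitz matrices can be computed on their symbols, with Frobenius error $o(\sqrt p)$.

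## 4. COCA in High Dimension

### 4.1 Dual certificates

For $Y\succeq0$ define
$$
V(Y)=\operatorname{Tr}\Sigma Y,\qquad F(Y)=\operatorname{Tr}\big(\Sigma^{1/2}Y\Sigma^{1/2}\big)^{1/2}=\|\Sigma^{1/2}Y^{1/2}\|_* .
$$
By Cauchy–Schwarz, $F^2\le pV$. Write $H'=\Sigma^{-1/2}H\Sigma^{-1/2}$, and let $\mathcal E$ be the event $\|\Xi\|\le2(\sqrt n+\sqrt p)$, which holds w.h.p. Below, $\varepsilon\in(0,1)$ is fixed.

**Lemma 1.** *If $\mathcal L$ is thin and $n\le(1-\varepsilon)p$, then w.h.p. $\|\Pi H'\Pi\|_*\ge c\|H\|_*$ for all $H\in\mathcal L$.*

**Lemma 2.** *Let $n\asymp p$, let $Y$ be deterministic and regular, and write $V=V(Y)$, $F=F(Y)$. Let $s\in\mathbb R$ satisfy $(s+F)^2\ge(1+\varepsilon)nV$.*

*(a) If $s=0$ and $\mathcal L$ is thin, there is a random matrix $\hat Y$ with*
$$
c\,\Pi\preceq\Sigma^{1/2}\hat Y\Sigma^{1/2}\preceq c^{-1}\Pi,\qquad \sup_{H\in\mathcal L,\ \|H\|_*\le1}|\langle\hat Y-Y,H\rangle|=o_P(1).
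$$

*(b) If $|s|\asymp p$ and $\delta>0$, there is a random matrix $\hat Y\succeq0$ with the following property. For every deterministic symmetric $H$ with $\|H\|\le1$, and all large $p$, the probability that $\mathcal E$ holds and*
$$
|\langle\hat Y-Y,H\rangle|+\frac1n\sum_i\Big|x_i^T\hat Yx_i-\frac{s^2V}{(s+F)^2}\Big|>\delta p
$$
*is at most $e^{-cp^2}$. The constants depend only on $\delta$ and the constants in the hypotheses.*

### 4.2 Collapse

Define
$$
n_0=\frac{(\operatorname{Tr}\Sigma^{1/2})^2}{p},\qquad n_{\mathcal L}=\inf_{R\in\mathcal L,\ R\succ0}\frac{\operatorname{Tr}R\cdot\operatorname{Tr}(\Sigma R^{-1})}{p}.
$$
Cauchy–Schwarz and the choice $R=I$ give $cp\le n_0\le n_{\mathcal L}\le p$. The minimization defining $n_{\mathcal L}$ has the form of the SPICE fitting criterion [20].

**Theorem 1.**

*(a) If the structure is thin and $n\le(1-\varepsilon)n_0$, then w.h.p. every solution of (1) has $\hat C=I$.*

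*(b) If $\mathcal S=\mathcal L\cap\mathcal P(p)$ and $(1+\varepsilon)n_{\mathcal L}\le n<p$, then w.h.p. no solution has $\hat C=I$.*

*(c) In the Toeplitz model, $n_0/p$ and $n_{\mathcal L}/p$ both tend to $(\int\sqrt f)^2$. For banded matrices of fixed bandwidth, (a) holds with $n_{\mathcal L}$ in place of $n_0$. The threshold is therefore sharp in both models.*

*Proof.* (a) Consider the property
$$
\text{no nonzero traceless } H\in\mathcal L \text{ is negative semidefinite on } K.\tag{3}
$$
The point $C=I$, $d_i=0$ is feasible and has value $1$. Suppose (3) holds and $C\ne I$ is feasible. Then some unit vector $v\in K$ has $v^TCv>1$. Since $v$ is orthogonal to every sample, the objective exceeds $1$ for all weights. Thus (3) forces $\hat C=I$.

We prove that (3) holds w.h.p. whenever there is a deterministic regular $Y$ with
$$
\langle Y,H\rangle=\operatorname{Tr}H\ \text{ for all }H\in\mathcal L,\qquad n\le(1-\varepsilon)F(Y)^2/p.\tag{4}
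$$
Part (a) is the case $Y=I$.

Removing samples enlarges $K$ and preserves (3), so we may take the largest $n$ allowed in (4). As $\Sigma\in\mathcal L$, we have $V(Y)=p$. Hence Lemmas 1 and 2(a) apply. Let $H\in\mathcal L$ be traceless and negative semidefinite on $K$, which means $\Pi H'\Pi\preceq0$. Then, uniformly in $H$,
$$
c\|\Pi H'\Pi\|_*\le-\langle\hat Y,H\rangle=-\langle\hat Y-Y,H\rangle\le o_P(1)\|H\|_* .
$$
By Lemma 1, w.h.p. this forces $H=0$.

(b) Take a near-minimizer $R$ in the definition of $n_{\mathcal L}$, scaled to have trace $p$. Replacing it by $(1-\delta)R+\delta I$ for a small constant $\delta$, we obtain $R\succeq\delta I$ and $\operatorname{Tr}(\Sigma R^{-1})\le(1-c)n$. By (2), w.h.p. $v^T\Sigma v<v^TRv$ for every nonzero $v\in K$.

Thus $H=\Sigma-R\in\mathcal L$ is traceless and negative definite on $K=\ker S$. It follows that $H-\lambda S\prec0$ for some $\lambda>0$. For small $\tau>0$, the point $C=I+\tau H$, $d_i=\tau\lambda$ is feasible and has value $\|I+\tau(H-\lambda S)\|<1$. Every point with $C=I$ has value at least $1$, because $K\neq\{0\}$.

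(c) In the Toeplitz model, the Szegő calculus gives $n_0/p\to(\int\sqrt f)^2$. The choice $R=T(\sqrt f)$ gives the matching upper bound on $n_{\mathcal L}/p$.

For bandwidth $\ell$, let $R$ minimize $\operatorname{Tr}R+\operatorname{Tr}(\Sigma R^{-1})$ over positive definite $R\in\mathcal L$. By scaling, both terms equal $\sqrt{pn_{\mathcal L}}$. Stationarity says that $Y_0=R^{-1}\Sigma R^{-1}$ agrees with $I$ on the band. Moreover $F(Y_0)=\operatorname{Tr}(\Sigma R^{-1})=\sqrt{pn_{\mathcal L}}$. It remains to make $Y_0$ regular.

Let $\mathcal D$ keep consecutive diagonal blocks of size $N$, the last possibly smaller, and erase all other entries. Then $\mathcal DY_0$ agrees with $I$ on the band, and $0\preceq\mathcal DY_0\preceq NI$. The fidelity $\|A^{1/2}B^{1/2}\|_*$ does not decrease when $\mathcal D$ is applied to both arguments [17, Section 3.2]. Hence
$$
F(\mathcal DY_0)\ge F(Y_0)-\sqrt p\,\|\Sigma^{1/2}-(\mathcal D\Sigma)^{1/2}\|_F\ge F(Y_0)-O\big(p\sqrt{\ell/N}\big).
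$$
The last step uses that the square root is Lipschitz on regular matrices, and that $\Sigma-\mathcal D\Sigma$ has bounded norm and at most $2\ell p/N$ nonzero rows.

The matrix $Y=(1-\delta)\mathcal DY_0+\delta I$ is regular and has $F(Y)\ge\sqrt{1-\delta}\,F(\mathcal DY_0)$. If $n\le(1-\varepsilon)n_{\mathcal L}$, then for a large constant $N$ and a small constant $\delta$ it satisfies (4) with $\varepsilon/2$. ∎

Part (a) needs a hypothesis beyond small dimension. Take $\Sigma=I$, and let $\mathcal L$ be spanned by $I$ and the matrices $e_1y^T+ye_1^T$, so that $\dim\mathcal L=p+1$. Choose the sign of $x=\pm x_1$ so that $e_1^Tx>0$. Then $e_1x^T+xe_1^T-(2e_1^Tx/p)I$ is traceless and negative definite on $K$. By the argument in (b), there is no collapse for $\mathcal S=\mathcal L\cap\mathcal P(p)$ and any $1\le n<p$.

### 4.3 Above the threshold

Consider the Toeplitz model with $p/n\to\gamma$, where $0<\gamma<(\int\sqrt f)^{-2}$. We identify a function of $\sigma\in[\min f,\max f]$ with its composition with $f$.

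Take parameters $0<a<b$, $\mu>0$ and $t>\frac12(b-a)\max f$. They determine unique positive functions $P(\sigma)<Q(\sigma)$ through
$$
P+Q=2t-(b-a)\sigma,\qquad \frac{\sigma}{P^2}-\frac{\sigma}{Q^2}=\mu .\tag{5}
$$
Define the shrinkage function
$$
\varphi=a\sigma+t-P=b\sigma-t+Q=\tfrac12\big((a+b)\sigma+Q-P\big)>0 .\tag{6}
$$
The parameters are fixed by the four equations
$$
\gamma a^2\!\int\frac{\sigma^2}{P^2}=1,\qquad \gamma b^2\!\int\frac{\sigma^2}{Q^2}=1,\qquad \frac1a-\gamma\!\int\frac\sigma P=\frac1b+\gamma\!\int\frac\sigma Q,\qquad \int\varphi=1 .\tag{7}
$$
Let $1/d$ denote the common value in the third equation, so that $a<d<b$. This system is suggested by Lehner's variational formula for spectral edges [19], although the proof does not use that formula.

**Lemma 3.** *The system (7) has a solution. For every solution, $\varphi(\sigma)/\sigma$ is strictly decreasing and $d\int\sigma/\varphi<1$.*

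**Theorem 2.** *In this setting, let $(\hat C,\hat d_i)$ be any solution of (1). The optimal value tends to $t$ and $\bar d=\frac1n\sum_i\hat d_i$ tends to $d$, in probability. Also in probability,*
$$
\frac1p\|\hat C-T(\varphi\circ f)\|_F^2\to0,\qquad \frac1p\|\hat C-\Sigma\|_F^2\to\int(\varphi\circ f-f)^2 .
$$
*The last limit is positive unless $f\equiv1$. The same conclusions hold if the Tyler constraints are removed from (1).*

In particular, $\varphi$ does not depend on which solution of (7) is used.

*Proof. Step 1: a feasible point.* Put $C^\star=T(\varphi)$ and $d_i=d$. By the Szegő calculus and concentration of Gaussian quadratic forms, $x_i^T(C^\star)^{-1}x_i/p\to\int\sigma/\varphi$ in probability, uniformly in $i$. By Lemma 3, this point is feasible w.h.p.

Apply (2) with $R=T(P)$ and with $R=T(Q)$. By (7), the quantity $\operatorname{Tr}(\Sigma R^{-1})/n$ tends to $1/a-1/d$ and to $1/d-1/b$, respectively. Cauchy–Schwarz then yields
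$$
\Sigma\preceq\big(a^{-1}+o_P(1)\big)\big(dS+T(P)\big),\qquad S\preceq\big(d^{-1}+o_P(1)\big)\big(b\Sigma+T(Q)\big).
$$
By (6), $T(P)=a\Sigma+tI-C^\star$ and $T(Q)=C^\star+tI-b\Sigma$. Hence $\|C^\star-dS\|\le t+o_P(1)$. Writing $\hat M=\frac1n\sum_i\hat d_ix_ix_i^T$, we conclude that
$$
\|\hat C-\hat M\|\le t+o_P(1).\tag{8}
$$
The remaining steps do not use the Tyler constraints.

*Step 2: $\|\hat C\|$ and $\max_i\hat d_i$ are bounded w.h.p.* For $x\in\mathbb R^p$ write $\tilde x(\theta)=\sum_{k=0}^{p-1}x(k)e^{\mathrm jk\theta}$. The matrix $\hat C$ is positive semidefinite Toeplitz with unit diagonal. By the Carathéodory–Toeplitz theorem, there is a probability measure $\nu$ with $x^T\hat Cx=\int|\tilde x|^2d\nu$ for all $x$. Splitting the polynomial $\tilde x^2$ into two blocks of at most $p$ coefficients gives
$$
(x^T\hat Cx)^2\le\int|\tilde x^2|^2d\nu\le2\|\hat C\|\,\|\tilde x\|_{L^4}^4 .
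$$
The variable $\|\tilde x_i\|_{L^4}$ has mean $O(\sqrt p)$ and is $O(p^{1/4})$-Lipschitz in $\xi_i$. So w.h.p. it is $O(\sqrt p)$ for all $i$, while $\|x_i\|^2\asymp p$ for all $i$. By (8),
$$
\hat d_i\|x_i\|^4/n\le x_i^T\hat Mx_i\le x_i^T\hat Cx_i+O(p)=O\big(p\|\hat C\|^{1/2}\big).
$$
Thus $\max_i\hat d_i=O(\|\hat C\|^{1/2})$. On the other hand, $\|\hat C\|\le O(1)+\|S\|\max_i\hat d_i$, and $\|S\|=O(1)$ on $\mathcal E$. Both quantities are therefore bounded.

*Step 3: dual inequalities.* Put $E_\pm(Y)=\big(\sqrt{V(Y)}\pm F(Y)/\sqrt n\big)^2$ and
$$
J_-(Y)=t\operatorname{Tr}Y-\langle\hat C,Y\rangle+\bar dE_-(Y),\qquad J_+(Y)=t\operatorname{Tr}Y+\langle\hat C,Y\rangle-\bar dE_+(Y).
$$
Let $Y_-=T(\sigma/P^2)$ and $Y_+=T(\sigma/Q^2)$. By (7) and the Szegő calculus,
$$
\sqrt{V(Y_\pm)}\pm F(Y_\pm)/\sqrt n=(1+o(1))\sqrt n/d,\qquad \sqrt{V(Y_+)}=(1+o(1))\sqrt n/b .\tag{9}
$$
Let $\mathcal B$ be the spectral norm unit ball of $\mathcal L$, and let $\tau_0=\frac12\min\sigma/Q^2$. We claim that
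$$
J_-(Y_-)\ge-o_P(p),\qquad \inf_{B\in\mathcal B}J_+(Y_++\tau_0B)\ge-o_P(p).\tag{10}
$$

Fix a small $\delta>0$. Since $\dim\mathcal L=p$, the ball $\mathcal B$ has a $\delta$-net of size $e^{O(p)}$ containing $I$. Apply Lemma 2(b) to $Y=Y_-$ with $s=(1+\delta)\sqrt{nV}-F$. Apply it also to each $Y=Y_++\tau_0B$, for $B$ in the net, with $s=-(1+\delta)\sqrt{nV}-F$. In all cases $|s|\asymp p$, using (9) for $Y_-$. The number $s^2V/(s+F)^2$ is within $O(\delta p)$ of $E_-(Y)$ in the first case and of $E_+(Y)$ in the second.

By a union bound, w.h.p. the sum in Lemma 2(b) is at most $\delta p$ for all these $Y$ and all $H$ in the net. The choice $H=I$ gives $\|\hat Y\|_*=\operatorname{Tr}\hat Y=\operatorname{Tr}Y+O(\delta p)$. So the estimate extends from the net to all $H\in\mathcal B$ with error $O(\delta p)$. Together with Step 2, this gives
$$
\langle\hat Y,\hat C\rangle=\langle Y,\hat C\rangle+O(\delta p),\qquad\langle\hat Y,\hat M\rangle=\bar dE_\pm(Y)+O(\delta p),
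$$
with implied constants independent of $\delta$.

By (8), $tI\pm(\hat C-\hat M)\succeq-o_P(1)I$. Pairing with $\hat Y\succeq0$ proves (10) on the net, up to $O(\delta p)$. The function $B\mapsto J_+(Y_++\tau_0B)$ is $O(p)$-Lipschitz on $\mathcal B$, and $\delta$ is arbitrary, so (10) follows.

*Step 4: the inequalities are tight.* From (6) and (7),
$$
\int(\varphi-t)\frac\sigma{P^2}=a\int\frac{\sigma^2}{P^2}-\int\frac\sigma P=\frac1{\gamma d}=b\int\frac{\sigma^2}{Q^2}+\int\frac\sigma Q=\int(\varphi+t)\frac{\sigma}{Q^2}.
$$
Using (5) and $\int\varphi=1$, this gives $t\operatorname{Tr}(Y_-+Y_+)=\mu p$. Also $Y_--Y_+=\mu I$, so $\langle\hat C,Y_--Y_+\rangle=\mu p$. By (9), $J_-(Y_-)+J_+(Y_+)=o_P(p)$. With (10), we obtain $J_+(Y_+)=o_P(p)$.

Step 3 remains valid with the optimal value in place of $t$. The same sum then shows that this value is at least $t-o_P(1)$, so it tends to $t$.

Finally, write $Z=\Sigma^{1/2}Y_+\Sigma^{1/2}$. The gradient of $E_+$ at $Y_+$ is
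$$
\Big(\sqrt V+\frac F{\sqrt n}\Big)\Big(\frac{\Sigma}{\sqrt V}+\frac{\Sigma^{1/2}Z^{-1/2}\Sigma^{1/2}}{\sqrt n}\Big).
$$
By (9) and the Szegő calculus, it equals $(b\Sigma+T(Q))/d=(C^\star+tI)/d$ up to a Frobenius error $o(\sqrt p)$. By regularity, the second derivative of $\tau\mapsto E_+(Y_++\tau B)$ is $O(p)$ for $|\tau|\le\tau_0$ and $B\in\mathcal B$. Hence, uniformly in $B\in\mathcal B$,
$$
-o_P(p)\le J_+(Y_++\tau B)-J_+(Y_+)=\tau\Big\langle\hat C+tI-\frac{\bar d}{d}(C^\star+tI),\,B\Big\rangle+O(\tau^2p)+o(p).
$$
Since $\tau$ is an arbitrarily small constant of either sign, the inner product is $o_P(p)$ uniformly in $B$.

Taking $B=I$ gives $\bar d\to d$. By Step 2 we may then take $B=c(\hat C-C^\star)$, which gives $\|\hat C-C^\star\|_F^2=o_P(p)$. The error formula follows from the Szegő calculus. By Lemma 3, the equation $\varphi(\sigma)=\sigma$ has at most one root, so the error is positive when $f$ is not constant. ∎

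## 5. Numerical Examples

The figures below are evaluations of the formulas, not simulations.

### 5.1 White noise

For $f\equiv1$ and $\gamma<1$, the system (7) gives $d=1/(1+\gamma)$ and $t=2\sqrt\gamma/(1+\gamma)$. This agrees with minimizing $\|I-dS\|$ over $d$, using the Marchenko–Pastur edges $(1\pm\sqrt\gamma)^2$.

### 5.2 Autoregressive process

For $\Sigma_{kl}=\rho^{|k-l|}$, the threshold is
$$
n/p=(1-\rho^2)\big(2\mathsf K(\rho)/\pi\big)^2,
$$
where $\mathsf K$ is the complete elliptic integral of the first kind with modulus $\rho$. It is about $0.86$ for $\rho=0.5$ and $0.40$ for $\rho=0.9$. Below it, COCA reports that every correlation is zero.

### 5.3 Uniformly spread spectrum

The Toeplitz experiment in [1] has eigenvalues $1,\dots,20$. In a large-dimensional analogue, the values of $f$ are uniform on $[1,20]/10.5$. The threshold is then $n/p\approx0.917$. Below it, the normalized squared error of COCA tends to $\int(1-f)^2\approx0.27$, while that of $S$ tends to $\gamma>1$. So COCA beats the sample covariance without using the samples.

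The samples are nevertheless informative. Averaging $S$ along its diagonals gives a normalized mean squared error of at most $2\|\Sigma\|^2/n$. For $n\asymp p$, rescaling each sample to length $\sqrt p$ changes $S$ by $o_P(1)$ in spectral norm. Diagonal averaging of the rescaled samples is therefore consistent for every elliptical law in the model.

## 6. Discussion

With the spectral norm, COCA acts as a shrinkage estimator in high dimension. Below a sample size of the order of $p$, the shrinkage is total. Above it, Toeplitz COCA converges to a distorted spectral density, and the Tyler constraints have no effect on the limit. The consistency proved in [2] for fixed $p$ therefore does not extend to $n\asymp p$.

The results are asymptotic and assume real data with a bounded condition number. They make no quantitative claim about the experiments at $p=20$ in [1]. The critical window and the limit above the threshold for banded matrices are not treated here. Lemma 2(b) does not depend on the structure and may help with the second question.

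## Appendix

### A. Proof of Lemma 1

We first record a uniform concentration bound. Let $\Omega$ be Haar distributed on $SO(p)$. Let $Z(\Omega)$ and $\psi(H)$ be symmetric matrix valued maps, both $O(1)$-Lipschitz in the Frobenius norm, with $\psi(0)=0$. Then
$$
\mathbb E\sup_{H\in\mathcal L,\ \|H\|_*\le1}|\langle Z-\mathbb EZ,\psi(H)\rangle|=O\big(w(\mathcal L)/\sqrt p\big).\tag{11}
$$
Indeed, by concentration on $SO(p)$ [15, Theorem 5.2.7], the increments of this centered process have subgaussian norm $O(\|H_1-H_2\|_F/\sqrt p)$. Talagrand's comparison inequality [15, Corollary 8.6.3] bounds its expected supremum by $O(p^{-1/2})$ times the Gaussian width of the index set. That width is at most $w(\mathcal L)$. The process vanishes at $H=0$, so applying this to both signs gives (11).

Now let $\Pi_1,\Pi_2$ be independent uniformly random projectors of rank $k=\lfloor\varepsilon p/2\rfloor$. The sum of their ranges is a uniformly random subspace of dimension $2k$. We may therefore couple them with $\Pi$ so that both ranges lie in that of $\Pi$. Then $\|\Pi H'\Pi\|_*\ge\|\Pi_1H'\Pi_2\|_*$.

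For a square matrix $A$ put $|A|=(A^TA)^{1/2}$. Polar decomposition gives $\|A\Pi_l\|_*\ge\langle\Pi_l,|A|\rangle$ for $l=1,2$. The map $A\mapsto|A|$ is $\sqrt2$-Lipschitz in the Frobenius norm [16]. Apply (11) to $\Pi_2$ conditionally on $\Pi_1$, and then to $\Pi_1$. Uniformly over $H\in\mathcal L$ with $\|H\|_*=1$,
$$
\begin{aligned}
\|\Pi_1H'\Pi_2\|_*&\ge\langle\Pi_2,|\Pi_1H'|\rangle=\tfrac kp\|H'\Pi_1\|_*+o_P(1),\\
\|H'\Pi_1\|_*&\ge\langle\Pi_1,|H'|\rangle=\tfrac kp\|H'\|_*+o_P(1).
\end{aligned}
$$
Since $\|H'\|_*\ge\|H\|_*/\|\Sigma\|$, the lemma follows. ∎

### B. Proof of Lemma 2

*Construction.* Put $Z=\Sigma^{1/2}Y\Sigma^{1/2}$. For a small constant $\eta>0$, define
$$
A=(Z^{-1}-\eta^2I)^{1/2},\qquad m(\omega)=\operatorname{Tr}(A-\omega I)^{-1},\qquad h(\omega)=-\frac{n}{s+m(\omega)} .
$$
Then $(A-\mathrm j\eta I)^{-1}=AZ+\mathrm j\eta Z$, so $m(\mathrm j\eta)=F+O(\eta^2p)+\mathrm j\eta V$ with a real error term. Set $z=\mathrm j\eta-h(\mathrm j\eta)$. For small $\eta$, the hypothesis on $s$ gives $|z|=O(1)$ and
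$$
\operatorname{Im}z=\eta\Big(1-\frac{nV}{|s+m(\mathrm j\eta)|^2}\Big)\ge c\eta .
$$
In case (b), take $\eta$ so small that $s^2V/|s+m(\mathrm j\eta)|^2$ is within $\delta p/8$ of $s^2V/(s+F)^2$. From here on, constants may depend on $\eta$.

For $s\ne0$ let
$$
G=(A-zI+s^{-1}\Xi\Xi^T)^{-1}.
$$
For $s=0$ use the limit of this expression as $s\downarrow0$ with $z$ fixed. This is $G=U(U^TAU-zI)^{-1}U^T$, where the columns of $U$ form an orthonormal basis of $\ker\Xi^T$. In both cases $\|G\|\le1/\operatorname{Im}z$ and $\operatorname{Im}G=(\operatorname{Im}z)GG^*\succeq0$. Define
$$
\hat Y=\eta^{-1}\Sigma^{-1/2}(\operatorname{Im}G)\Sigma^{-1/2}.
$$

*The mean.* We use the leave-one-out method of Silverstein and Bai [18]. Let $G_i$ be defined without the sample $\xi_i$, and put $q_i=\xi_i^TG_i\xi_i$ and $\bar m=\mathbb Eq_i$. The Sherman–Morrison formula gives
$$
G=G_i-\frac{G_i\xi_i\xi_i^TG_i}{s+q_i},\qquad (A-zI)G=I-\sum_i\frac{\xi_i\xi_i^TG_i}{s+q_i}.\tag{12}
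$$
Both identities pass to the limit $s=0$. For each fixed $r$ we have
$$
\|q_i-\bar m\|_{L^r}=O(\sqrt p),\qquad\|(s+q_i)^{-1}\|_{L^r}=O(1/p),\qquad\operatorname{Im}\bar m\ge cp .\tag{13}
$$

For the first bound, $q_i-\operatorname{Tr}G_i$ is a centered Gaussian quadratic form with a bounded matrix. Changing one sample changes $G_i$ by a bounded matrix of rank at most two, so the bounded differences inequality applies to $\operatorname{Tr}G_i$.

For the other two bounds, suppose first that $s=0$. Then $n\le p/(1+\varepsilon)$, and $\operatorname{Im}G_i$ dominates a constant multiple of a projector of rank $p-n+1$. If $s\neq0$, then $\operatorname{Im}G_i\succeq c(1+\|\Xi_{-i}\|^2/p)^{-2}I$, where $\Xi_{-i}$ omits $\xi_i$. In either case, $\operatorname{Im}q_i$ is at least $c(1+\|\Xi_{-i}\|^2/p)^{-2}$ times an independent chi-squared variable with at least $cp$ degrees of freedom. All moments of $\|\Xi_{-i}\|^2/p$ are bounded, and (13) follows.

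Now test (12) against deterministic unit vectors on both sides and take expectations. By (13) and Hölder's inequality, replacing $q_i$ by $\bar m$ costs $O(p^{-3/2})$ in each summand, and $\|\mathbb EG-\mathbb EG_i\|=O(1/p)$. With $\omega=z-n/(s+\bar m)$, we get $(A-\omega I)\mathbb EG=I+O(p^{-1/2})$ in spectral norm. Since $\operatorname{Im}\omega\ge\operatorname{Im}z$,
$$
\mathbb EG=(A-\omega I)^{-1}+O(p^{-1/2}).
$$
Taking traces gives $\bar m=m(\omega)+O(\sqrt p)$. Therefore
$$
\omega=z+h(\omega)+O(p^{-1/2}),\qquad \mathrm j\eta=z+h(\mathrm j\eta).
$$
In particular, $\operatorname{Im}h(\omega)\le\operatorname{Im}\omega$ for large $p$, and $\operatorname{Im}h(\mathrm j\eta)\le(1-c)\eta$. The function $h$ maps the upper half-plane holomorphically into itself, so the Schwarz–Pick lemma gives
$$
|h(\omega)-h(\mathrm j\eta)|^2\le\frac{\operatorname{Im}h(\omega)}{\operatorname{Im}\omega}\cdot\frac{\operatorname{Im}h(\mathrm j\eta)}{\eta}\,|\omega-\mathrm j\eta|^2\le(1-c)|\omega-\mathrm j\eta|^2 .
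$$
It follows that $\omega=\mathrm j\eta+O(p^{-1/2})$. Consequently
$$
\|\mathbb E\hat Y-Y\|=O(p^{-1/2}),\qquad\bar m=m(\mathrm j\eta)+O(\sqrt p).\tag{14}
$$

*Part (a).* The bounds in terms of $\Pi$ follow from the formula for $G$. We may take $U$ to be the first $p-n$ columns of a Haar rotation, and $G$ is $O(1)$-Lipschitz in $U$. The uniform estimate follows from (11) and (14).

*Part (b).* By (12), $\xi_i^TG\xi_i=s-s^2/(s+q_i)$, so
$$
x_i^T\hat Yx_i=\frac{s^2\operatorname{Im}q_i}{\eta|s+q_i|^2}.
$$
By (13) with $r=4$ and (14), $\max_i|q_i-m(\mathrm j\eta)|=o_P(p)$. The average over $i$ in the statement is therefore at most $\delta p/4$ w.h.p.

On the convex set $\mathcal E$, the maps $\Xi\mapsto G$ and $\Xi\mapsto\Xi^TG\Xi$ have Frobenius Lipschitz constants $O(p^{-1/2})$ and $O(p^{1/2})$. Thus both that average and $\langle\hat Y,H\rangle$ are $O(1)$-Lipschitz on $\mathcal E$. Extend them to the whole space with the same Lipschitz constants. By Gaussian concentration, each extension deviates from its median by more than $\delta p/4$ with probability at most $e^{-cp^2}$.

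The first median is at most $\delta p/4$. The second is $\langle Y,H\rangle+o(p)$, by (14), because $\langle\hat Y,H\rangle=O(p)$ always and $\mathbb P(\mathcal E)\to1$. This proves (b). ∎

### C. Proof of Lemma 3

*Existence.* The substitution $(a,b,t,\mu)\to(\lambda a,\lambda b,\lambda t,\mu/\lambda^2)$ preserves the first three equations of (7) and multiplies $\varphi$ by $\lambda$. It is enough to solve those three with $b-a=1$. Then (5) defines $P,Q$ continuously in terms of $t>\frac12\max f$ and $\mu\ge0$.

Put $u=\sigma/P$ and $v=\sigma/Q$. Since $P\le Q$,
$$
u^2=v^2+\mu\sigma,\qquad\frac{\sigma}{2t-\sigma}\le v\le\frac{2\sigma}{2t-\sigma}.
$$
With $L^2$ norms on the circle, define
$$
g_1=\frac{\int(u+v)}{\|u\|_2}-\|v\|_2,\qquad g_2=\frac{\|u\|_2-\|v\|_2}{\int(u+v)}-\sqrt\gamma .
$$
We check their signs on the sides of a rectangle in $(t,\mu)$.

- As $2t\downarrow\max f$, we have $\|v\|_2\to\infty$ uniformly in $\mu$, because $f$ is Lipschitz. Since $g_1\le2-\|v\|_2$, there is a $t_0$ at which $g_1<0$ for all $\mu$.
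- As $t\to\infty$, $\|v\|_2\to0$ and $\max u/\min u$ stays bounded, uniformly in $\mu$. So there is a $t_1>t_0$ at which $g_1>0$ for all $\mu$.
- At $\mu=0$, we have $g_2=-\sqrt\gamma<0$.
- As $\mu\to\infty$, we have $g_2\to(\int\sqrt f)^{-1}-\sqrt\gamma>0$, uniformly for $t\in[t_0,t_1]$.

The Poincaré–Miranda theorem gives a common zero, necessarily with $\mu>0$. Set $a=1/(\sqrt\gamma\|u\|_2)$ and $b=1/(\sqrt\gamma\|v\|_2)$. Then $g_1=g_2=0$ gives $b-a=1$ and $\gamma\int(u+v)=1/(ab)=1/a-1/b$, as required.

*Monotonicity.* Take any solution of (7), and put $\alpha=\sqrt\sigma/P$ and $\beta=\sqrt\sigma/Q$. Then $\alpha^2-\beta^2=\mu$, while
$$
1/\alpha+1/\beta=2t/\sqrt\sigma-(b-a)\sqrt\sigma
$$
decreases in $\sigma$. So $\alpha$ and $\beta$ both increase, and
$$
\zeta=\frac{Q-P}{Q+P}=\frac{\alpha-\beta}{\alpha+\beta}=\frac{\mu}{(\alpha+\beta)^2}\in(0,1)
$$
decreases. By (6), $2\varphi/\sigma=a+b+(2t/\sigma-(b-a))\zeta$, which is strictly decreasing.

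*The inequality.* Consider the positive weight $W=\alpha\beta\varphi=uv\varphi/\sigma$. It is increasing, because
$$
2W=\sigma\alpha\beta\big(a+b-(b-a)\zeta\big)+\tfrac12t\mu(1-\zeta^2).
$$
The function $1-d\sigma/\varphi$ is decreasing. Chebyshev's integral inequality gives
$$
\int W\cdot\int\Big(1-\frac{d\sigma}\varphi\Big)\ge\int W\Big(1-\frac{d\sigma}{\varphi}\Big)=\Big(\frac{a+b}2-d\Big)\int uv+\frac12\int(u-v).
$$
If $d\le(a+b)/2$, the right side is positive since $u>v$. Otherwise, (7) gives $\gamma\int uv\le1/(ab)$ and $\gamma\int(u-v)=1/a+1/b-2/d$. The right side is then at least
$$
\frac{(d-a)(b-d)}{\gamma abd}>0 .
$$
In both cases $d\int\sigma/\varphi<1$. ∎
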